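# A Short Proof of the 3/2 Bound for Maximum Commonality Problems

Claude

*Autonomous unpublished manuscript*

In pair programming, two developers are assigned to each module of a software system, and the *commonality* of an assignment counts the developers shared by related modules. Dawande, Kumar, Mookerjee, and Sriskandarajah (2008) consider maximizing commonality when each developer can take at most $T$ modules and the number of developers is unrestricted. Their main theorem states that letting developers change partners multiplies the optimum by at most $\frac32$, and that this bound is tight. We prove the inequality in two paragraphs, for every graph and every $T$. The idea, borrowed from min-wise hashing, is to rank the developers at random and give each module to the higher-ranked member of its pair. A triangle shows tightness.

Separately, we show that the constant $\frac32$ is also approached as $T\to\infty$, and that the three-copy construction of the original proof cannot be completed, as printed, on a certain 10-module instance.

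*Key words:* pair programming; commonality; graph partitioning; probabilistic method; min-wise hashing

## 1. Introduction—The Value of Pair Splitting

A manager who adopts pair programming must decide whether pairs stay together for the whole project. Fixed pairs spare developers the effort of adjusting to new partners. On the other hand, *pair splitting*, under which a developer may have different partners on different modules, makes it easier to put the same person on two modules that must later be integrated. Dawande et al. (2008) model this trade-off by two optimization problems on the graph of modules: $\mathrm{MCAP}^n$, with fixed pairs, and $\mathrm{MCAP}^s$, with pair splitting. By their Theorem 3, the optimum of the second is at most $\frac32$ times that of the first. The purpose of this paper is to give a short proof of that theorem.

### 1.1. Earlier Arguments and the Idea of a Random Ranking

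The original argument passes through an auxiliary problem with one developer per module. It processes the developers of an optimum split assignment one at a time and distributes them over three copies of the graph, using an initialization, an iterative step, and four cases with further subcases. We know of no other published proof.

Our proof needs no auxiliary problem, iteration, or case analysis. Its one device is not new. Broder (1997) observed that, under a random ordering, two finite sets $X$ and $Y$ have the same first element with probability $|X\cap Y|/|X\cup Y|$; see also Broder et al. (2000) and Bavarian et al. (2020). Kleinberg and Tardos (2002) use a closely related rule to round fractional labelings of graphs. Langberg et al. (2006) use such rounding to maximize the number of edges whose ends receive the same label, and Bansal et al. (2011) use a random order to turn overlapping sets of nodes into a partition. Our contribution is to notice that this device gives the commonality bound directly. We include the one-line justification of Broder's identity, so the proof relies on no outside result.

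### 1.2. Summary of Results

Throughout, as in the source paper, the number of available developers is unrestricted.

(1) For every graph and every load bound $T$, we prove that the optimum with pair splitting is at most $\frac32$ times the optimum without it. Equality holds for a triangle with $T=2$ (Theorem 1).

(2) We examine one family of instances, with one graph for each $T\ge2$.

(a) The ratio of the two optima tends to $\frac32$ as $T\to\infty$ (Proposition 1). The tight examples in the source paper all have $T=2$.

(b) For $T=4$, the instance has an optimum solution on which the three-copy construction, as printed, cannot be completed (Proposition 2).

Section 2 fixes notation, and §3 contains the entire proof of the theorem. Section 4, which that proof does not use, treats the examples. Section 5 closes with two questions.

## 2. Problem Description

We follow the model of Dawande et al. (2008).

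**Instance.** A finite undirected graph $G(V,E)$, whose $n$ nodes are the modules, and a positive integer $T$.

**Solution.** An assignment $B$ of a set $B(v)$ of two distinct developers to each node $v$, such that no developer appears at more than $T$ nodes.

**Objective Function.** Maximize the commonality
$$
C(B)=\sum_{e\in E}C_e(B),\qquad\text{where } C_e(B)=|B(u)\cap B(v)| \text{ for } e=(u,v).
$$

The two variants are as follows.

1. **Pair splitting allowed ($\mathrm{MCAP}^s$).** Every solution is feasible.
2. **No pair splitting ($\mathrm{MCAP}^n$).** Each developer has only one partner. Equivalently, any two sets $B(u)$ and $B(v)$ are equal or disjoint.

We write $\mathrm{MCAP}^{s*}$ and $\mathrm{MCAP}^{n*}$ for the optimum values. The source paper allows $2n$ developers, which no assignment can exceed.

## 3. A Tight Bound on the Gain from Pair Splitting

The following is Theorem 3 of Dawande et al. (2008).

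**Theorem 1.** *For every graph $G$ and every positive integer $T$,*
$$
\mathrm{MCAP}^{s*}\le\tfrac32\,\mathrm{MCAP}^{n*}.
$$
*The constant $\frac32$ is attained when $G$ is a triangle and $T=2$.*

**Proof.** Let $B$ be an optimum solution of $\mathrm{MCAP}^s$. Rank its developers in uniformly random order, and call the higher-ranked member of $B(v)$ the *leader* of $v$. Give each leader $d$ a new partner $d'$ of its own, and set $B'(v)=\{d,d'\}$, where $d$ is the leader of $v$. No pair is split in $B'$. Also, $d$ and $d'$ appear only at nodes where $d$ appeared in $B$, and hence at no more than $T$ nodes. Thus, $B'$ is feasible for $\mathrm{MCAP}^n$.

An edge $e=(u,v)$ has $C_e(B')=2$ if $u$ and $v$ have the same leader, and $C_e(B')=0$ otherwise. They have the same leader exactly when the highest-ranked member of $B(u)\cup B(v)$ lies in $B(u)\cap B(v)$. Therefore,
$$
\mathbb E\,[C_e(B')]=2\,\frac{|B(u)\cap B(v)|}{|B(u)\cup B(v)|}\ \ge\ \frac23\,C_e(B), \tag{1}
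$$
because either the intersection is empty or the union has at most three members. Summing over the edges gives
$$
\mathrm{MCAP}^{n*}\ \ge\ \mathbb E\,[C(B')]\ \ge\ \tfrac23\,C(B)=\tfrac23\,\mathrm{MCAP}^{s*}.
$$

For tightness, take a triangle and $T=2$. The pairs $\{a,b\}$, $\{b,c\}$, $\{c,a\}$ give commonality 3. Without splitting, positive commonality on two edges would put the same pair on all three nodes, so the optimum is 2. Hence, the ratio is at least $\frac32$, and by the inequality it equals $\frac32$. □

Two features of the argument are worth recording.

**Remark 1.** Inequality (1) holds edge by edge, and each new pair works on a subset of the nodes of one original developer. The bound therefore remains valid with nonnegative edge weights in the objective. It also remains valid when modules have nonnegative sizes and $T$ bounds the total size assigned to a developer.

**Remark 2.** Given any split assignment $B$, a ranking with $C(B')\ge\frac23C(B)$ can be found deterministically in polynomial time by the standard method of conditional expectations. Fill the ranking from the top, each time choosing a developer who maximizes the conditional expectation of $C(B')$. This expectation never decreases, and it is easy to compute. An edge $(u,v)$ is decided once some member of $B(u)\cup B(v)$ has been ranked, and until then its expectation is the one in (1).

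## 4. Examples and Insights

The triangle is the first member of a natural family. For $T\ge2$, let $G_T$ be the line graph of the complete graph $K_{T+1}$. Its nodes are the two-element subsets of $\{1,\dots,T+1\}$, and two nodes are adjacent if they intersect. Each of the $N=\binom{T+1}{3}$ triangles of $K_{T+1}$ contains three edges of $G_T$ (its three pairs of sides), and each edge of $G_T$ arises from exactly one triangle.

The *natural assignment* $B(v)=v$ uses each of $T+1$ developers exactly $T$ times. It gives every edge commonality one, so its value is $3N$.

This assignment is optimum for $\mathrm{MCAP}^s$ with load bound $T$. In any solution, each of the two developers at a node appears at no more than $T-1$ other nodes. Summing over the nodes counts every edge twice, so the commonality is at most $n(T-1)=\binom{T+1}{2}(T-1)=3N$.

### 4.1. Large Load Bounds

One might expect splitting to matter little when each pair can take many modules. In the worst case, it matters almost as much as for $T=2$.

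**Proposition 1.** *For $T\ge2$, on the graph $G_T$ with load bound $T$,*
$$
\frac{\mathrm{MCAP}^{s*}}{\mathrm{MCAP}^{n*}}\ \ge\ \frac32\left(1+\frac{2\sqrt{2T}}{T-1}\right)^{-1}.
$$
*Consequently, the ratio tends to $\frac32$ as $T\to\infty$.*

**Proof.** Regard a solution of $\mathrm{MCAP}^n$ as a coloring of the edges of $K_{T+1}$, with one color per developer pair and at most $T$ edges of each color. Let $\mu$ be the number of monochromatic triangles. Such a triangle has three pairs of equally colored sides, and any other triangle has at most one. The commonality is therefore at most $2(N+2\mu)$.

Suppose a vertex $x$ of $K_{T+1}$ meets $\delta$ edges of a given color. A triangle of that color through $x$ is determined by its two sides at $x$, and also by its third side. The number of these triangles is thus at most
$$
\min\{\delta^2/2,\ T\}\le\delta\sqrt{T/2}.
$$
Summing over all vertices and colors gives $3\mu\le T(T+1)\sqrt{T/2}$, that is, $\mu\le N\sqrt{2T}/(T-1)$. Since $\mathrm{MCAP}^{s*}=3N$, the inequality follows. The limit then follows from Theorem 1. □

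### 4.2. Three Copies Do Not Always Suffice

The construction of Dawande et al. (2008, §4.2) places at most one developer at each node $v$ in each of three copies of $G$, always taking that developer from $B(v)$. It aims to recover every unit of the commonality of an optimum solution $B$ in one of the copies. After any empty nodes are filled arbitrarily, it would produce maps $f_1,f_2,f_3$ with the following property:

> **(P)** $f_i(v)\in B(v)$ for all $i$ and $v$. For every edge $(u,v)$ and every $d\in B(u)\cap B(v)$, some $i$ has $f_i(u)=f_i(v)=d$.

Such maps need not exist. The argument below adapts the use of intersecting families by Hoşten and Morris (1999) in their study of the order dimension of complete graphs.

**Proposition 2.** *For the natural assignment on the 10-node graph $G_4$, which is optimum for $T=4$, no three maps satisfy* (P).

**Proof.** Suppose that three such maps exist. For distinct developers $a,b\in\{1,\dots,5\}$, let
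$$
S_{ab}=\{\,i\in\{1,2,3\}: f_i(\{a,b\})=a\,\}.
$$
The sets $S_{ab}$ and $S_{ba}$ are disjoint. By (P), $S_{ab}\cap S_{ac}\ne\varnothing$ whenever $a,b,c$ are distinct. In particular, all the sets are nonempty, so for any $a\neq b$, one of $S_{ab}$ and $S_{ba}$ is a singleton.

It follows that at least four of the five developers $a$ have a singleton $\{i(a)\}$ among their sets $S_{ab}$. For each such $a$, the intersection property gives $i(a)\in S_{ab}$ for every $b\ne a$. Two of these four developers, say $a$ and $b$, satisfy $i(a)=i(b)$. This index lies in both $S_{ab}$ and $S_{ba}$, a contradiction. □

Proposition 2 concerns only the printed construction, not the truth of the theorem. The proof in §3 avoids the obstruction because it averages over all rankings. Each shared developer is recovered in at least one third of the rankings, even when no three of them recover everything.

## 5. Conclusions and Future Research Directions

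The $\frac32$ bound on the gain from pair splitting comes from one fact: two pairs that share a developer involve at most three people. A random ranking turns this fact into an assignment with fixed pairs that keeps, in expectation, at least two thirds of the commonality of every edge. The constant is attained for $T=2$ and approached as $T\to\infty$.

Two questions are not settled here.

- What is the worst-case ratio for each fixed $T\ge3$? Proposition 1 and Theorem 1 place it between $\frac32-O(T^{-1/2})$ and $\frac32$.
- What is the worst-case ratio when the number of developers is limited? Our construction gives every leader a new partner, and so it may enlarge the team.
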